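\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assn}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\toD}{\xrightarrow{\mathcal D}}
\newcommand{\toP}{\xrightarrow{\mathcal P}}

\begin{document}
\title{Exact conditions and the optimal rate for the normal limit of the high-dimensional $U$-classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Necessary and sufficient conditions are given for the asymptotic normality of the $U$-classifier, with no restriction on the means, the covariance matrices or the dimension. Only uniformly integrable second moments are needed. In the linear model with unbounded components and growing samples, the conditions reduce to one on the largest eigenvalues and one on the mean difference. The same holds for bounded sample sizes above a sharp threshold on the tails. The eigenvalue condition can then be removed altogether by a suitable choice of empirical moments. Under fourth moments, this choice gives a conditional normal limit whenever any location and scale do, and it costs $O(n^{-1/2})$ in Kolmogorov distance, uniformly in all parameters. For normal data, the actual error rate is thereby estimated at the minimax rate under every covariance structure. A joint limit for several samples is also obtained.
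\end{abstract}

\section{Introduction}

The limit distribution of the $U$-classifier of Ahmad and Pavlenko (2016) is determined for arbitrary parameters and dimension. Let
\[
x_{ik}\in\mathbb R^p,\qquad k=1,\dots,n_i,\quad n_i\ge2,
\]
be independent observations from population $\pi_i$, with law $\mathcal F_i$, mean $\mu_i$ and covariance matrix $\Sigma_i\ne0$, $i=1,\dots,g$. A further independent observation $x_0$ is to be classified.

The main theorem of Ahmad and Pavlenko (Theorem 3 of the arXiv version) asserts that the classifier, standardized by its true or estimated moments, is asymptotically normal as $n_i,p\to\infty$. It assumes a linear model with fourth moments, $\tr\Sigma_i=O(p)$ and $\mu_i'\Sigma_k\mu_j=O(p)$. These assumptions do not suffice: equicorrelated normal data can satisfy them and give a product of two normal variables as the limit (Example 1).

The same classifier is studied by Chan and Hall (2009) and Aoshima and Yata (2014). The latter prove the closest earlier result, restated as Theorem 2 of Aoshima and Yata (2019). It gives normality under fourth-moment conditions when $\lambda_{\max}^2(\Sigma_i)/\tr\Sigma_i^2\to0$, the traces $\tr(\Sigma_i\Sigma_j)$ are comparable, and the mean difference contributes negligibly to the variance. Li and Yao (2016) treat a related rule with diagonal covariance. Normal limits are used to approximate error rates by Watanabe et al.\ (2015), Yamada et al.\ (2015) and, for several groups, Hyodo et al.\ (2015). Under strongly spiked models, Ishii (2017) derives a limit law, and Aoshima and Yata (2019) recover normality for a modified classifier by projecting out a fixed number of separated spikes. They also report strong spikes in six microarray data sets, including the lymphoma study used by Ahmad and Pavlenko.

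We improve both halves of the theorem. With true moments, we replace sufficient conditions by necessary and sufficient ones, and fourth moments by second moments (Theorems \ref{t1} and \ref{t2}). With empirical moments, we leave the classifier unchanged, remove every eigenvalue condition and obtain the optimal rate (Theorem \ref{t3}).

These results are in Sec.~\ref{s2}. Error rates are treated in Sec.~\ref{s3} and several samples in Sec.~\ref{s4}. The examples of Sec.~\ref{s5} show that the hypotheses of Theorem \ref{t2} are needed. Proofs are collected in the appendix.

\section{The two-sample case}\label{s2}

We first record the moments of the classifier, and then study its limit with true and with empirical moments. By symmetry, we take $x_0\in\pi_1$ throughout. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|X\|_k=(\E|X|^k)^{1/k}$. The variables $N,N_1,N_2,\dots$ are independent standard normal, with distribution function $\Phi$.

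\subsection{The $U$-classifier and its moments}

Let $U_i=\sum_{k\ne l}x_{ik}'x_{il}/\{n_i(n_i-1)\}$ and $d=\bar x_1-\bar x_2$. The rule chooses $\pi_1$ when $T(x_0)>0$, where
\[
T(x)=x'd-\tfrac12(U_1-U_2).
\]
This is $p$ times the classifier $A_0$ of Ahmad and Pavlenko. Put $\delta=\mu_1-\mu_2$, $z_0=x_0-\mu_1$ and $z_{ik}=x_{ik}-\mu_i$, and let $W_i$ be $U_i$ computed from the $z_{ik}$. Since $T(x_0)$ is invariant under a common translation, we may set $\mu_1=0$ and expand:
\begin{equation}\label{dec}
T(x_0)-\tfrac12|\delta|^2=z_0'(\delta+\bar z_1-\bar z_2)-\delta'\bar z_2-\tfrac12W_1+\tfrac12W_2 .
\end{equation}
The six terms on the right are centered and uncorrelated. Hence $T(x_0)$ has mean $|\delta|^2/2$ and variance
\[
\sigma^2=\delta'\Sigma_1\delta+\frac{\delta'\Sigma_2\delta}{n_2}+\frac{\tr\Sigma_1^2}{n_1}+\frac{\tr(\Sigma_1\Sigma_2)}{n_2}+\sum_{i=1}^2\frac{\tr\Sigma_i^2}{2n_i(n_i-1)},
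\]
as in Aoshima and Yata (2019). The second term is missing from Lemma 1 of Ahmad and Pavlenko. We set $Q=\{T(x_0)-|\delta|^2/2\}/\sigma$.

\subsection{Asymptotic distribution with true moments}

Limits are taken along an arbitrary sequence of problems, in which everything may vary except the laws $G_i$ and the constant $\gamma$ below. Each result uses one of the following assumptions on $\mathcal F_i$.

\begin{assn}\label{a1}
The variables $(u'z_{i1})^2$ with $u'\Sigma_iu\le1$ are uniformly integrable, over $u$ and along the sequence.
\end{assn}
\begin{assn}\label{a2}
$z_{ik}=\Lambda_iy_{ik}$, where $\Lambda_i$ is any matrix with $p$ rows and $y_{ik}$ has iid entries from a law $G_i$ with mean $0$ and variance $1$.
\end{assn}
\begin{assn}\label{a3}
$\Var(z_{i1}'Mz_{i1})\le\gamma\,\tr\{(M\Sigma_i)^2\}$ for every symmetric $M$.
\end{assn}

Assumption \ref{a2} is the model of Ahmad and Pavlenko without their four further assumptions. If $G_i$ has a finite fourth moment $\E y^4$, it implies Assumption \ref{a3} with $\gamma=\max(2,\E y^4-1)$. Both imply Assumption \ref{a1}: the first by Lemma \ref{l1} in the appendix, the second because it gives $\E(u'z_{i1})^4\le(1+\gamma)(u'\Sigma_iu)^2$. Assumption \ref{a1} also covers multivariate $t$ laws with fixed degrees of freedom above two.

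Define
\[
\theta_1=\frac{\|\Sigma_1\|}{\sqrt{n_1}\,\sigma},\quad
\theta_{12}=\frac{\|\Sigma_1^{1/2}\Sigma_2^{1/2}\|}{\sqrt{n_2}\,\sigma},\quad
\theta_2=\frac{\|\Sigma_2\|}{n_2\sigma},\quad
\theta=\theta_1+\theta_{12}+\theta_2,
\]
and two functions of the single observation $x_0$,
\[
L=\frac{\delta'z_0}{\sigma},\qquad
V=\frac1{\sigma^2}\Big\{\frac{z_0'\Sigma_1z_0}{n_1}+\frac{(z_0+\delta)'\Sigma_2(z_0+\delta)}{n_2}+\frac{\tr\Sigma_2^2}{2n_2^2}\Big\}.
\]
The first theorem, proved in Appendix \ref{p1}, identifies all possible limits.

\begin{thm}\label{t1}
Let both populations satisfy Assumption \ref{a1}, and let $n_1,n_2\to\infty$.

(a) Along every subsequence, $Q$ has the same limit laws as
\[
Q^\circ=\sigma^{-1}\big\{z_0'(\delta+\zeta_1-\zeta_2)-\delta'\zeta_2+\tfrac12(|\zeta_2|^2-\E|\zeta_2|^2)\big\},
\]
where $\zeta_i\sim N_p(0,\Sigma_i/n_i)$ and $z_0,\zeta_1,\zeta_2$ are independent.

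(b) $Q\toD N$ if and only if $\theta_2\to0$ and
\begin{equation}\label{mix}
\E\exp(itL-t^2V/2)\to e^{-t^2/2}\quad\text{for every }t.
\end{equation}

(c) If $\delta'\Sigma_1\delta=o(\sigma^2)$, then $Q\toD N$ if and only if $\theta_2\to0$ and $V\toP1$.
\end{thm}

Under Assumption \ref{a3}, $\Var V=O(\theta^2)$. The conditions of Aoshima and Yata quoted above give $\theta\to0$ and $\delta'\Sigma_1\delta=o(\sigma^2)$, so in that setting their limit is a special case of (c).

In the linear model, the criterion can be written in terms of the parameters:
\begin{itemize}
\item[(C1)] $\theta\to0$.
\item[(C2)] $|\Lambda_1'\delta|_\infty/\sigma\to0$ unless $G_1$ is normal, and $|\Lambda_2'\delta|_\infty/(n_2\sigma)\to0$ unless $G_2$ is normal.
\end{itemize}
The second half of (C2) is automatic when $n_2\to\infty$. The next theorem is proved in Appendix \ref{p2}.

\begin{thm}\label{t2}
Let both populations satisfy Assumption \ref{a2}. The sample sizes may be bounded or not.

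(a) Under (C1), $Q\toD N$ if and only if (C2) holds.

(b) $Q\toD N$ implies (C1) in each of the following cases:
\begin{itemize}
\item[(i)] $n_1,n_2\to\infty$ and $G_1$ has unbounded support;
\item[(ii)] $n_1,n_2\to\infty$, (C2) holds and $G_1$ is not a two-point law;
\item[(iii)] $k^{-1/4}\|y\|_k\to\infty$ as $k\to\infty$, for $y\sim G_1$ and for $y\sim G_2$, infinite moments being allowed.
\end{itemize}
In cases (i) and (iii), therefore, $Q\toD N$ if and only if (C1) and (C2) hold.
\end{thm}

Case (iii) includes normal, $t$, gamma, Laplace and Poisson components, for all sample sizes. Some hypothesis on the laws is unavoidable in (b), because a bilinear form in non-normal variables can be exactly normal. Examples 2--4 show that (i) fails for certain bounded laws, that (ii) fails for every two-point law, and that (iii) fails if $k^{-1/4}\|y\|_k$ is merely bounded away from zero.

\subsection{Asymptotic distribution with empirical moments}

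Estimating $\sigma^2$ consistently cannot repair a failure of (C1). We estimate instead the moments of $T(x_0)$ given the training data $\X$, namely
\[
m=T(\mu_1),\qquad v=d'\Sigma_1d .
\]
Let $\widehat\Sigma_1$ be the unbiased sample covariance matrix, and let $\hat\lambda_1\ge\hat\lambda_2$ be its two largest eigenvalues, with $\hat\lambda_2=0$ if $p=1$. For $n_1\ge4$, put
\begin{equation}\label{est}
\hat\beta=\frac{n_1-1}{n_1-3}\big(\tr\widehat\Sigma_1-\hat\lambda_1-\hat\lambda_2\big),\qquad
\hat m=T(\bar x_1)-\frac{\hat\beta}{n_1},\qquad
\hat v=d'\widehat\Sigma_1d .
\end{equation}
The form of $\hat\beta$ comes from the noise-reduction method of Yata and Aoshima (2012). Here, however, two eigenvalues are dropped whatever the number of spikes. Define
\[
D=\sup_t\Big|P\Big(\frac{T(x_0)-\hat m}{\sqrt{\hat v}}\le t\,\Big|\,\X\Big)-\Phi(t)\Big|,
\]
and let $D_0$ be the same distance with $(m,v)$ in place of $(\hat m,\hat v)$. A distance or error term involving a zero denominator is set to $1$. The unconditional Kolmogorov distance is at most $\E D$. The following theorem is proved in Appendix \ref{p3}.

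\begin{thm}\label{t3}
Let $\mathcal F_1$ satisfy Assumption \ref{a3} and let $n_1\ge4$. Nothing is assumed about $p$, $\mu_1$, $\Sigma_1\ne0$, $n_2\ge2$ or $\mathcal F_2$.

(a) With $C$ depending only on $\gamma$,
\begin{equation}\label{key}
\E\min\Big\{1,\ \frac{|\hat m-m|}{\sqrt v}+\Big|\sqrt{\frac{\hat v}{v}}-1\Big|\Big\}\le\frac C{\sqrt{n_1}},
\qquad \E|D-D_0|\le\frac C{\sqrt{n_1}} .
\end{equation}
In particular, if $\mathcal F_1$ is normal, then $\E D\le C/\sqrt{n_1}$ with an absolute constant.

(b) Let $n_1\to\infty$. If the distance tends to zero in probability for some $\X$-measurable location and scale, possibly depending on the parameters, then $D\toP0$.

(c) Let $\mathcal F_1$ satisfy Assumption \ref{a2} with a finite fourth moment, and put $u=\Lambda_1'd/|\Lambda_1'd|$. With $C$ depending only on that moment,
\[
\E D\le C\Big(n_1^{-1/2}+\E\sum_s|u_s|^3\Big).
\]
As $n_1\to\infty$, $D\toP0$ if and only if $G_1$ is normal or $|u|_\infty\toP0$.
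\end{thm}

Ahmad and Pavlenko center at the unbiased estimator of $|\delta|^2/2$, which equals $T(\bar x_1)-\tr\widehat\Sigma_1/n_1$. With that center, no choice of scale attains the rate in (a) (Example 5).

\section{Estimation of misclassification probabilities}\label{s3}

The actual error rate is $\epsilon=P\{T(x_0)\le0\mid\X\}$. We estimate it by $\hat\epsilon=\Phi(-\hat m/\sqrt{\hat v})$. Since $|\hat\epsilon-\epsilon|\le D$, every upper bound on $D$ in Theorem \ref{t3} applies to $\hat\epsilon$. The next result, proved in Appendix \ref{p4}, shows that the rate is the best possible.

\begin{thm}\label{t4}
There are absolute constants $c,C>0$ such that, for all large $n_1$,
\[
\frac c{\sqrt{n_1}}\le\inf_{\tilde\epsilon}\sup\E|\tilde\epsilon-\epsilon|\le\sup\E|\hat\epsilon-\epsilon|\le\frac C{\sqrt{n_1}} .
\]
The infimum is over all estimators. The suprema are over all $p$, all normal $\mathcal F_1$ and all $\mathcal F_2$.
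\end{thm}

Every empirical standardization yields an estimator of $\epsilon$ in the same way. Hence none can improve the order of $\E D$ uniformly.

\section{Multi-sample $U$-classifier}\label{s4}

For $j=2,\dots,g$, let $T_j$, $d_j$ and $\hat m_j$ be defined as above from samples $1$ and $j$. The observation is classified correctly when all $T_j(x_0)$ are positive, so the error rate depends on their joint law. Let $\widehat\Psi=(d_j'\widehat\Sigma_1d_l)_{j,l}$. Given $\X$, let $(Z_j)$ be normal with mean $(\hat m_j)$ and covariance $\widehat\Psi$, and put
\[
D_g=\sup_{t_2,\dots,t_g}\big|P\{T_j(x_0)>t_j\ \forall j\mid\X\}-P\{Z_j>t_j\ \forall j\mid\X\}\big| .
\]
The following theorem is proved in Appendix \ref{p5}.

\begin{thm}\label{t5}
Let $n_1\ge4$ and let $\mathcal F_2,\dots,\mathcal F_g$ be arbitrary.

(a) If $\mathcal F_1$ is normal, then $\E D_g\le Cg/\sqrt{n_1}$ with an absolute constant.

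(b) Let $g$ be fixed, let $n_1\to\infty$, and let $\mathcal F_1$ satisfy Assumption \ref{a2} with a finite fourth moment. Then $D_g\toP0$ if and only if $G_1$ is normal or $|\Lambda_1'd_j|_\infty/|\Lambda_1'd_j|\toP0$ for every $j$.
\end{thm}

\section{Examples}\label{s5}

\paragraph{Example 1: Equicorrelation.}
Take normal data with $\Sigma_1=\Sigma_2=(I+\mathbf1\mathbf1')/2$ and $\mu_1=0$, and let $\mu_2$ have entries $\pm1$ summing to zero. Let $n_1=n_2=n\to\infty$ and $p/n\to\infty$. The assumptions of Ahmad and Pavlenko hold. But $\sigma^2\sim p^2/(2n)$, and in (\ref{dec}) only the part of $z_0'(\bar z_1-\bar z_2)$ along $\mathbf 1$ is of order $\sigma$. Thus $Q\toD N_1N_2$. Theorem \ref{t3} still gives $\E D\le C/\sqrt n$.

\paragraph{Example 2: Bounded laws.}
Fix $c>0$ and let $B$ be a Brownian motion. Put
\[
\tau=\inf\{t:B_t^2=c^2(1+c^2-t)\}\le1+c^2,\qquad Y=B_\tau/c .
\]
Then $Y^2=1+c^2-\tau$, so $Y$ is bounded. Optional stopping gives $\E Y=0$ and $c^2\E Y^2=\E\tau$, whence $\E Y^2=1$. Let $G_1=G_2$ be the law of $Y$, and take $p=1$, $\Lambda_i=1$, $n_i=n\to\infty$ and $\delta=c\sqrt{2/n}$. By (\ref{dec}), $Q\toD Y(c+N)/\sqrt{1+c^2}$.

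By the strong Markov property, $B_{1+c^2}$ has law $N(cY,Y^2)$ given the path up to $\tau$. This is also the law of $Y(c+N)$ given $Y$. The limit is therefore exactly standard normal, although (C1) and (C2) both fail.

\paragraph{Example 3: Two-point laws.}
Let $G_1$ be carried by two points with midpoint $-c$, so that $(y+c)^2=1+c^2$. Take $\Lambda_1=(1,0)'$, $\Lambda_2=(1,1)'$, $\delta=(0,c)'$ and $n_1=n_2^2\to\infty$. Then $\sigma^2\sim(1+c^2)/n_2$, $L=0$, $\theta_2\to0$ and $V\to1$. So $Q\toD N$ and (C2) holds, but $\theta_{12}\to(1+c^2)^{-1/2}$.

\paragraph{Example 4: The exponent $1/4$.}
The law of $\log|N|$ is infinitely divisible (Pinelis, 2018). Hence there is a symmetric law $G$ such that the product of two independent $G$-variables is standard normal. It has variance $1$ and $\|y\|_k=\|N\|_k^{1/2}\asymp k^{1/4}$. Take $G_i=G$, $p=1$, $n_i=2$, $\delta=0$, $\Lambda_2=1$ and $\Lambda_1\to0$. Then $Q=y_{21}y_{22}+o_P(1)\toD N$, but $\theta_2\to1$.

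\paragraph{Example 5: The unbiased center.}
Let $p=1$, $\mathcal F_1=N(0,1)$ and $n_1=n$, and let the second sample be identically zero. With $s^2=\widehat\Sigma_1$,
\[
P\{T(x_0)\le T(\bar x_1)-s^2/n\}=\E\,\Phi\{n^{-1/2}(|N|-s^2/|N|)\},
\]
where $N=\sqrt n\,\bar x_1$ is independent of $s^2$. Since $\E\min\{1,s^2/(\sqrt n|N|)\}$ is of order $n^{-1/2}\log n$, this probability is at most $\frac12-cn^{-1/2}\log n$ for some $c>0$ and all large $n$.

\section{Discussion and conclusions}

Large eigenvalues spoil the normal limit of the $U$-classifier because its conditional mean and variance remain random. Theorems \ref{t1} and \ref{t2} say when this happens, and the estimators (\ref{est}) remove the effect at the optimal rate.

Two limitations remain. For bounded components with a localized mean difference, the exact criterion is that of Theorem \ref{t1}(b), and Example 2 shows that it does not reduce to (C1) and (C2). For bounded sample sizes and tails lighter than those of case (iii), only part (a) of Theorem \ref{t2} is proved.

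\appendix
\section{Limits of Quadratic and Bilinear Forms}

Call a family of random variables \emph{tame} if the variables $X^2/\E X^2$ are uniformly integrable, with $0/0=0$.

\begin{lem}\label{l1}
(a) The sums $c_0+\sum c_jX_j$, with $X_j$ independent, centered and drawn from a tame family, form a tame family.

(b) Let $z,w$ range over pairs of independent vectors whose projections $u'z$ and $u'w$ all lie in a tame family. Then the products $z'w$ form a tame family.
\end{lem}

\noindent\emph{Proof.} (a) Normalize so that $\E X_j^2=1$ and $\sum_{j\ge0}c_j^2=1$. Truncate each $X_j$ at level $\ell$ and recenter. The sum splits into a part whose fourth moment is bounded in terms of $\ell$, and a part whose variance tends to zero uniformly as $\ell\to\infty$.

(b) Put $M=\E zz'$, $X=(z'w)^2/w'Mw$ and $Y=w'Mw/\E w'Mw$, so that $XY=(z'w)^2/\E(z'w)^2$. Each $Y$ is a convex combination of normalized squared projections of $w$, so these variables are uniformly integrable. Finally,
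\[
\E[XY;XY>\ell^2]\le\E[Y;Y>\ell]+\sup_w\E[X;X>\ell\mid w].\qquad\square
\]

The next lemma is Lindeberg's replacement method, applied to multilinear forms by Rotar' (1979) and Mossel et al.\ (2010). Wang and Xu (2022) use it for two-sample statistics with arbitrary covariances.

\begin{lem}\label{l2}
Let $S=\sum_jb_j'\xi_j+\sum_{j<l}\xi_j'K_{jl}\xi_l$ have variance $1$, where the $\xi_j$ are independent centered vectors whose projections form a tame family. Write $S=S_j+\xi_j'w_j$ with $S_j,w_j$ free of $\xi_j$, and put $\iota_j=\E(\xi_j'w_j)^2$. If $\max_{j\in J}\iota_j\to0$, then replacing the $\xi_j$, $j\in J$, by centered normal vectors with the same covariances changes $\E e^{itS}$ by $o(1)$.
\end{lem}

\noindent\emph{Proof.} Replace the vectors one at a time; this leaves the $\iota_j$ unchanged. Expand $\exp(it\xi_j'w_j)$ to second order. The terms of order at most two have the same conditional expectation before and after the replacement. Each remainder is at most $\E\min(|tX|^2,|tX|^3)$, where $X=\xi_j'w_j$. By Lemma \ref{l1}, this is $o(\iota_j)$ uniformly over $j\in J$. By orthogonality, $\sum_j\iota_j\le2$. $\square$

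\medskip
For $X=\sum_j\{\beta_jN_j+\kappa_j(N_j^2-1)/2\}$ and $|t|\max|\kappa_j|\le1/2$, direct integration gives
\begin{align}
\log\E e^{itX}&=-\frac12\sum_j\Big\{\frac{t^2\beta_j^2}{1-it\kappa_j}+\log(1-it\kappa_j)+it\kappa_j\Big\}\nonumber\\
&=-\frac{t^2}2\Var X\,\{1+O(|t|\max|\kappa_j|)\}.\label{cf}
\end{align}

\begin{lem}\label{l3}
Let $S=b'\xi+\xi'K\xi/2$ have variance $1$, where $K$ is symmetric with zero diagonal and $\|K\|\to0$. Let $\xi$ have independent entries from a fixed finite set of laws with mean $0$ and variance $1$. Then $S\toD N$ if and only if $\max\{|b_j|:\xi_j\text{ is not normal}\}\to0$, an empty maximum being zero.
\end{lem}

\noindent\emph{Proof.} We have $\iota_j\le b_j^2+\|K\|^2$. If the maximum tends to zero, Lemma \ref{l2} lets us take $\xi$ normal. Diagonalizing $K$ and using (\ref{cf}) gives the limit.

Otherwise, along a subsequence, there are indices $j$ with $b_j\to c\ne0$ and with $\xi_j$ of one fixed non-normal law. Then $S=c\xi_j+S_j+o_P(1)$, where $S_j$ is tight and independent of $\xi_j$. A normal limit would contradict Cram\'er's theorem that the independent summands of a normal variable are normal. $\square$

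\section{Main Proofs}

\subsection{Proof of Theorem \ref{t1}}\label{p1}

(a) Apply Lemma \ref{l2} to $Q$, written as in (\ref{dec}). By symmetry, each $z_{ik}$ has $\iota\le2/n_i$. We may therefore take both training samples normal, leaving $z_0$ unchanged. Now $W_2=|\bar z_2|^2-\tr\widehat\Sigma_2/n_2$, and
\[
\Var W_1\le\frac{2\sigma^2}{n_1-1},\qquad
\Var\Big(\frac{\tr\widehat\Sigma_2}{n_2}\Big)=\frac{2\,\tr\Sigma_2^2}{n_2^2(n_2-1)}\le\frac{4\sigma^2}{n_2}.
\]
Thus $Q=Q^\circ+o_P(1)$ with $\zeta_i=\bar z_i$.

(b) Given $z_0$, the variable $Q^\circ-L$ has the form in (\ref{cf}), with variance $V$ and $\kappa_1=\max|\kappa_j|=\theta_2$. Also $\E V\le1$. If $\theta_2\to0$, it follows that
\[
\E e^{itQ^\circ}=\E e^{itL-t^2V/2}+o(1).
\]
It remains to exclude a normal limit when $\theta_2\ge c>0$ along a subsequence. Write $Q^\circ=R+\beta_1N_1+\theta_2(N_1^2-1)/2$, where $(R,\beta_1)$ is independent of $N_1$ and $\E R^2\le1$. By Chebyshev's inequality and the symmetry of $N_1$, for $x>0$,
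\[
P(Q^\circ>x)\ge\tfrac38P\{c(N_1^2-1)>2x+4\}.
\]
The right side decays only exponentially, so it exceeds $1-\Phi(x)$ for large $x$.

(c) Here $L\toP0$, so (\ref{mix}) says that $\E e^{-sV}\to e^{-s}$ for all $s\ge0$. This is equivalent to $V\toP1$. $\square$

\subsection{Proof of Theorem \ref{t2}}\label{p2}

\emph{Part (a).} Write $z_0=\Lambda_1y$, and stack $y$ and all $y_{ik}$ into $\xi$. By (\ref{dec}), $Q=b'\xi+\xi'K\xi/2$, where $K$ has zero diagonal. The linear coefficients are $\Lambda_1'\delta/\sigma$ on $y$, zero on each $y_{1k}$, and $-\Lambda_2'\delta/(n_2\sigma)$ on each $y_{2k}$. The four bilinear terms contribute matrices of norms $\theta_1$, $\theta_{12}$, $\theta_1/\sqrt{n_1}$ and $\theta_2$. Hence $\|K\|\le2\theta$, and Lemma \ref{l3} applies.

\medskip\noindent\emph{Case (i).} Put
\[
H=\sigma^{-2}\Lambda_1'(\Sigma_1/n_1+\Sigma_2/n_2)\Lambda_1 .
\]
Then $\tr H\le1$ and $\|H\|\ge\max(\theta_1^2,\theta_{12}^2)$. By Theorem \ref{t1}(b), $\theta_2\to0$ and $L+\sqrt VN\toD N$. It therefore suffices to show $\|H\|\to0$. For every $x>0$,
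\[
P(|L+\sqrt VN|>x)\ge P(V>2)\,P(\sqrt2|N|>x).
\]
Taking the limit and then letting $x\to\infty$ gives $P(V>2)\to0$. The triangle inequality gives $(y'Hy)^{1/2}\le\sqrt V+1$. Hence
\begin{equation}\label{bd}
P(y'Hy\le9)\to1 .
\end{equation}
If $\|H\|\not\to0$, then along a subsequence there are unit vectors $u$ and a constant $\ell$ with $P(|u'y|\le\ell)\to1$. If $|u|_\infty\to0$, this contradicts Lemma \ref{l3}. Otherwise some $|u_j|\ge c>0$ along a further subsequence. Conditioning on the other entries then gives
\[
P(|u'y|\le\ell)\le\sup_xG_1([x-\ell/c,x+\ell/c])<1,
\]
because $G_1$ has unbounded support. This is again a contradiction.

\medskip\noindent\emph{Case (ii).} By (i), we may assume that $G_1$ is bounded, hence not normal. The conclusions $\theta_2\to0$ and (\ref{bd}) remain valid. Now put $b=\Lambda_1'\delta/\sigma$ and $c=\Lambda_1'\Sigma_2\delta/(n_2\sigma^2)$. Then $L=b'y$ and $V=y'Hy+2c'y+\text{const}$. By Cauchy--Schwarz and (C2),
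\[
|b|\le1,\qquad |c|\le1,\qquad (b'c)^2\le b'Hb,\qquad |b|_\infty\to0 .
\]

We first show that $b'Hb\to0$. Let $w=Hb$. Then $|w|\le1$, and (\ref{bd}) gives $P(|w'y|\le3)\to1$. Let $w^\circ$ keep the entries of $w$ with $|w_j|\le|b|_\infty^{1/2}$ and be zero elsewhere. If $|w^\circ|\not\to0$, then along a subsequence $w'y$ has an independent summand with a nondegenerate normal limit. This is incompatible with $P(|w'y|\le3)\to1$. Therefore
\[
b'Hb=b'w\le|w^\circ|+|b|_\infty^{1/2}|w|^2\to0 .
\]

Next let $f(y)=\exp(isb'y-V)$ and $\psi(s)=\E f(y)$, for $0\le s\le\sqrt2$. Note that $|f|\le1$. Taylor expansion in $y_j$ gives
\[
|\E y_jf-\E\partial_jf|\le C\,\E\sup|\partial_j^2f|\le C\{b_j^2+c_j^2+H_{jj}+(H^2)_{jj}\}.
\]
Here the supremum is over $y_j$ in a fixed interval containing the support of $G_1$, and $C$ depends only on $G_1$. The right sides have a bounded sum over $j$. Hence, uniformly in $s$,
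\[
\psi'(s)=-s|b|^2\psi(s)-2i\,\E[b'(Hy+c)f]+O(|b|_\infty)=-s|b|^2\psi(s)+o(1).
\]
It follows that $\psi(\sqrt2)=e^{-|b|^2}\E e^{-V}+o(1)$. By (\ref{mix}), $\psi(\sqrt2)\to e^{-1}$. Since $|b|^2+\E V\to1$, we obtain $\E e^{-(V-\E V)}\to1$.

The function $e^{-x}-1+x$ is nonnegative and bounded away from zero outside each neighborhood of $0$. Thus $V-\E V\toP0$. All moments of $V$ are bounded, because $G_1$ is bounded and $\tr H\le1$. So $\Var V\to0$. On the other hand,
\[
\Var V=2\sum_{j\ne l}H_{jl}^2+\sum_j\Var(H_{jj}y_j^2+2c_jy_j)\ge\min(2,\kappa)\,\tr H^2,
\]
where $\kappa=\min_x\Var(y_1^2+xy_1)$. As $G_1$ is not a two-point law, $\kappa>0$. Hence $\|H\|\to0$.

\medskip\noindent\emph{Case (iii).} We isolate one bilinear term by symmetrization, as in decoupling theory (de la Pe\~na and Gin\'e, 1999), and compare two bounds on its moments.

For disjoint groups $I,J$ of observations, let $Q^I,Q^J,Q^{IJ}$ be obtained from $Q$ by replacing the indicated groups with independent copies, marked by a star. Then
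\[
B=Q-Q^I-Q^J+Q^{IJ}=\eta'M\zeta,\qquad \eta=(2|I|)^{-1/2}\sum_{k\in I}(y_k-y_k^*),
\]
with $\zeta$ defined likewise from $J$. We use three choices: $x_0$ against sample 1, $x_0$ against sample 2, and two nearly equal halves of sample 2. In each, $\eta$ and $\zeta$ are independent and have iid symmetric entries of variance $1$. The three values of $\|M\|$ are $2\theta_1$, $2\theta_{12}$ and at least $\theta_2$. Also $\|M\|_F^2=\E B^2\le16$.

Suppose that (C1) fails. Pass to a subsequence on which one fixed choice has $\|M\|\ge c>0$, and each of $|I|,|J|$ is constant or diverges. The law of an entry of $\eta$ is then fixed or tends to that of $N$. Let $\eta_\infty$ have the limit law, and define $\zeta_\infty$ similarly. By hypothesis and Jensen's inequality, both satisfy $k^{-1/4}\|\cdot\|_k\to\infty$.

Let $\eta^\ell,\zeta^\ell$ be obtained by setting to zero the entries of modulus above $\ell$, and put $B_\ell=(\eta^\ell)'M\zeta^\ell$. By symmetry, $2\eta^\ell-\eta$ has the law of $\eta$, and likewise for $\zeta$. So $B_\ell$ is an average of four variables distributed as $B$. Since $Q\toD N$,
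\[
\limsup P(|B_\ell|>x)\le16\,P(4|N|>x).
\]
For fixed $\ell$, every moment of $B_\ell$ is bounded, by two applications of Khintchine's inequality. We may therefore integrate the tail bound. For each integer $q\ge1$, this gives
\begin{equation}\label{up}
\limsup\|B_\ell\|_{2q}\le16\|N\|_{2q}.
\end{equation}

For a symmetric variable $X$, let $\vartheta_q(X)=\min_{1\le k\le q}\|X\|_{2k}/\|N\|_{2k}$. Comparing multinomial expansions term by term gives $\|u'\eta^\ell\|_{2q}\ge\vartheta_q(\eta_1^\ell)\|N\|_{2q}|u|$ for every $u$. Apply this given $\zeta^\ell$. Then use $|M\zeta^\ell|\ge\|M\|\,|w'\zeta^\ell|$, where $w$ is a leading right singular vector of $M$, and apply it to $\zeta^\ell$. The result is
\[
\|B_\ell\|_{2q}\ge c\,\vartheta_q(\eta_1^\ell)\,\vartheta_q(\zeta_1^\ell)\,\|N\|_{2q}^2 .
\]
Combine this with (\ref{up}) and let $\ell\to\infty$:
\begin{equation}\label{contr}
c\,\vartheta_q(\eta_\infty)\,\vartheta_q(\zeta_\infty)\,\|N\|_{2q}\le16\quad\text{for all }q .
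\end{equation}
Now $\|N\|_{2k}\asymp\sqrt k$. For $k\le q$, the ratio $q^{1/4}\|\eta_\infty\|_{2k}/\sqrt k$ is at least $k^{-1/4}\|\eta_\infty\|_{2k}$, which is large for large $k$. For each fixed $k$, the ratio diverges with $q$. So $q^{1/4}\vartheta_q(\eta_\infty)\to\infty$, and the same holds for $\zeta_\infty$. This contradicts (\ref{contr}). $\square$

\subsection{Proof of Theorem \ref{t3}}\label{p3}

Condition on the second sample; all bounds will be uniform in it. Put $n=n_1$. In principal components, $z_{1k}=\Gamma e_k$, where $\E e_ke_k'=I$ and $A=\Gamma'\Gamma$ is diagonal with entries $\lambda_1\ge\lambda_2\ge\dots>0$. Let
\[
h=\Gamma'(\mu_1-\bar x_2),\qquad a=\Gamma'd=h+A\bar e,\qquad\text{so that } v=|a|^2 .
\]
Assumption \ref{a3} gives $\Var(e_k'Me_k)\le\gamma\,\tr M^2$ and $\E(u'e_k)^4\le(1+\gamma)|u|^4$. Expanding fourth powers coordinatewise and using Minkowski's inequality, we get
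\begin{equation}\label{four}
\E|w|^4\le C(\E|w|^2)^2\quad\text{for every affine vector function $w$ of }e_1,\dots,e_n .
\end{equation}

For $r\in\{0,2,4\}$, the subscript $\parallel$ keeps the first $r$ coordinates and $\perp$ keeps the others. Put
\[
\beta=\tr A_\perp,\qquad \tau^2=\tr A_\perp^2,\qquad \omega_r^2=\E|a_\perp|^2=|h_\perp|^2+\tau^2/n .
\]
Errors in the first $r$ coordinates will be proportional to $|a|$, and the others to $\omega_r$. We therefore need to control $\omega_r/|a|$. If $\omega_r=0$, all $\perp$ terms vanish and no control is needed.

\medskip\noindent\emph{Step 1: small values of $|a|$.} We claim that, for $\omega_r>0$ and $\varepsilon>0$,
\begin{equation}\label{sb}
P(|a|\le\varepsilon\omega_r)\le C\{\varepsilon^{r+1}+n^{-1/2}+(n\varepsilon^2)^{-1}\}.
\end{equation}
The argument uses characteristic functions, in the manner of Esseen's concentration inequality. Let $M$ be diagonal, with entries $\lambda_{r+1}/\lambda_j$ for $j\le r$ and $1$ for $j>r$. Then $|Ma|\le|a|$ and $\|MA\|_F^2\le(r+1)n\omega_r^2$. With $\rho=\varepsilon\omega_r$ and an independent standard normal vector $\xi$,
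\[
e^{-1/2}P(|a|\le\rho)\le\E\exp\{-|Ma|^2/(2\rho^2)\}=\E\exp(i\xi'Ma/\rho).
\]

The characteristic function of a standardized sum of $n$ iid variables, with standardized third absolute moment $\beta_3$, is within $16\beta_3n^{-1/2}|t|^3e^{-t^2/3}$ of $e^{-t^2/2}$ for $|t|\le\sqrt n/(4\beta_3)$ (Petrov, 1975, Ch.~V, Lemma 1). Apply this given $\xi$ to $w'\sqrt n\,\bar e$, where $w=MA\xi/(\sqrt n\rho)$, with $t=|w|$ and $\beta_3\le(1+\gamma)^{3/4}$. By Markov's inequality, $|w|$ is outside the permitted range with probability at most $C/(n\varepsilon^2)$.

Up to the last two terms of (\ref{sb}), we may thus take $\sqrt n\,\bar e$ standard normal. The expectation is then $\Pi^{-1/2}$, where
\[
\Pi=\prod_j(1+x_j)\exp\Big(\frac{s_j}{1+x_j}\Big),\qquad x_j=\frac{(MA)_{jj}^2}{n\rho^2},\qquad s_j=\frac{(Mh)_j^2}{\rho^2}.
\]
Here $x=x_1=\dots=x_{r+1}$ is the largest $x_j$. Put $Z=\sum_{j>r+1}x_j+\sum_{j>r}s_j$, so that $x+Z=\varepsilon^{-2}$. Since $\log(1+x_j)\ge x_j/(1+x)$,
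\[
\Pi\ge(1+x)^{r+1}e^{Z/(1+x)}\ge\Big(1+x+\frac Z{r+1}\Big)^{r+1}\ge\{(r+1)\varepsilon^2\}^{-(r+1)} .
\]
This proves (\ref{sb}).

For $r=2,4$ and $\varepsilon\ge n^{-1/(2r+2)}$, the bound (\ref{sb}) is at most $C\varepsilon^{r+1}$. Also $P(a=0)\le Cn^{-1/2}$, by the Berry--Esseen theorem for the first coordinate. Integrating the tails, we find that the event $\Omega=\{|a|>n^{-1/(2r+2)}\omega_r\text{ for }r=2,4\}$ satisfies
\begin{equation}\label{om}
P(\Omega^c)\le Cn^{-1/2},\qquad \E[(\omega_r/|a|)^r;\Omega]\le C,\quad r=2,4 .
\end{equation}

\medskip\noindent\emph{Step 2: the location.} Let $F$ be the $n\times n$ matrix $(e_k'A_\perp e_l)_{k,l}-\beta I$. Its diagonal entries are independent and centered, with variance at most $\gamma\tau^2$. Its entries above the diagonal are uncorrelated and centered, with variance $\tau^2$. Hence, for each $r$,
\begin{equation}\label{F}
\E(\tr F)^2+\E(\mathbf1'F\mathbf1)^2+\E\|F\|_F^2\le Cn^2\tau^2 .
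\end{equation}

Take $r=2$. The Gram matrix $(z_{1k}'z_{1l})$ equals $R+\beta I+F$, with $R$ nonnegative definite of rank at most two. Compress it to the $(n-1)$-dimensional space orthogonal to $\mathbf1$. The compression has the nonzero eigenvalues of $(n-1)\widehat\Sigma_1$. Its trace minus its two largest eigenvalues is therefore $(n-3)\hat\beta$. For $R+\beta I$, the same quantity is $(n-3)\beta$. Weyl's inequality gives
\[
(n-3)|\hat\beta-\beta|\le|\tr F|+3\|F\|,
\]
so $\|\hat\beta-\beta\|_2\le C\tau$. Since $T(\bar x_1)-m=\bar e'a$,
\[
\hat m-m=\bar e_\parallel'a_\parallel+\Xi,\qquad \Xi=\bar e'h_\perp+\frac{\mathbf1'F\mathbf1}{n^2}-\frac{\hat\beta-\beta}n .
\]
Now $\E|\bar e_\parallel|^2\le2/n$, and $\|\Xi\|_2\le C\omega_2/\sqrt n$ because $\tau/n\le\omega_2/\sqrt n$. By (\ref{om}) and Cauchy--Schwarz,
\begin{equation}\label{loc}
\E\big[|\hat m-m|/|a|;\Omega\big]\le Cn^{-1/2}.
\end{equation}

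\medskip\noindent\emph{Step 3: the scale.} Take $r=4$ and write $\omega=\omega_4$. The vector $b_k=a_\perp-A_\perp e_k/n$ is independent of $e_k$. Put $t_k=e_k'(a_\parallel+b_k)$ and $s^2=n^{-1}\sum t_k^2$. Then $e_k'a=t_k+(\beta+F_{kk})/n$, and $(n-1)\hat v/n$ is the empirical variance of these numbers. By the triangle inequality,
\begin{equation}\label{sc1}
\big|\sqrt{(n-1)\hat v/n}-s\big|\le|\bar e_\parallel|\,|a|+\Xi',
\end{equation}
where
\[
\Xi'=\Big|\bar e'h_\perp+\frac1{n^2}\sum_{k\ne l}F_{kl}\Big|+\frac1n\Big(\frac1n\sum_kF_{kk}^2\Big)^{1/2}.
\]
As in Step 2, $\|\Xi'\|_2\le C\omega/\sqrt n$. Expanding the squares gives
\begin{equation}\label{sc2}
|s^2-v|\le|a|^2J_0+2|a|J_1+J_2+J_3,
\end{equation}
where $J_0$ is the Frobenius norm of the leading $r\times r$ block of $n^{-1}\sum e_ke_k'-I$, and
\begin{gather*}
J_1=\Big|\frac1n\sum_k e_{k\parallel}\,e_k'b_k\Big|,\qquad
J_2=\Big|\frac1n\sum_k\{(e_k'b_k)^2-|b_k|^2\}\Big|,\\
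J_3=\Big|\frac1n\sum_k(|b_k|^2-|a_\perp|^2)\Big|.
\end{gather*}
By independence, $\E J_0\le C/\sqrt n$. Since $\E|b_k-a_\perp|^2\le\omega^2/n$ and $\E|b_k|^2\le\omega^2$, (\ref{four}) gives $\|J_3\|_2\le C\omega^2/\sqrt n$.

For $J_1$ and $J_2$ we use the leave-two-out device familiar from cross-validation (Devroye and Wagner, 1979). Suppose that $\E\varphi(e_k,b)=0$ for every fixed $b$ with $b_\parallel=0$. For $k\ne l$, put
\[
\varphi_k=\varphi(e_k,b_k),\qquad \varphi_{kl}=\varphi(e_k,b_k-A_\perp e_l/n).
\]
Then $\varphi_{kl}$ is free of $e_l$, so $\E\varphi_{kl}\varphi_l=\E\varphi_k\varphi_{lk}=\E\varphi_{kl}\varphi_{lk}=0$. Hence $\E\varphi_k\varphi_l=\E(\varphi_k-\varphi_{kl})(\varphi_l-\varphi_{lk})$, and
\[
\E\Big(\frac1n\sum_k\varphi_k\Big)^2\le\frac1n\E\varphi_1^2+\E(\varphi_1-\varphi_{12})^2 .
\]
When $\varphi(e,b)$ is a coordinate of $e_\parallel e'b$, both terms are at most $C\omega^2/n$. When $\varphi(e,b)=(e'b)^2-|b|^2$, both are at most $C\omega^4/n$; here we factor the difference of squares and use (\ref{four}). So $\|J_1\|_2\le C\omega/\sqrt n$ and $\|J_2\|_2\le C\omega^2/\sqrt n$.

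Divide (\ref{sc1}) by $|a|$ and (\ref{sc2}) by $|a|^2$. By (\ref{om}), Cauchy--Schwarz and $|x-1|\le|x^2-1|$ for $x\ge0$,
\[
\E\big[|\sqrt{\hat v/v}-1|;\Omega\big]\le Cn^{-1/2}.
\]
Together with (\ref{om}) and (\ref{loc}), this proves the first bound in (\ref{key}).

\medskip\noindent\emph{Step 4: conclusion.} With $\alpha=(\hat m-m)/\sqrt v$ and $\rho=\sqrt{\hat v/v}$,
\[
|D-D_0|\le\sup_t|\Phi(\alpha+\rho t)-\Phi(t)|\le|\alpha|+2|\rho-1|
\]
whenever $v,\hat v>0$. This gives the second bound in (\ref{key}). For normal $\mathcal F_1$ we have $\gamma=2$ and $D_0=0$ almost surely, which completes (a).

Given $\X$, the variable $\{T(x_0)-m\}/\sqrt v=z_0'd/\sqrt v$ has mean $0$, variance $1$ and fourth moment at most $1+\gamma$. Every weak limit of such laws has mean $0$ and variance $1$. By convergence of types, if affine images of a sequence of such laws tend to $N(0,1)$, then so does the sequence itself. This holds for all deterministic sequences, and hence also for convergence in probability. The hypothesis of (b) thus gives $D_0\toP0$, and (a) gives $D\toP0$.

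In (c), $z_0'd/\sqrt v=u'y$. The Berry--Esseen theorem gives $D_0\le C\sum_s|u_s|^3$. For non-normal $G_1$, Lemma \ref{l3} with $K=0$ shows that $D_0\toP0$ if and only if $|u|_\infty\toP0$. Both assertions now follow from (a). $\square$

\subsection{Proof of Theorem \ref{t4}}\label{p4}

The upper bound follows from Theorem \ref{t3}(a). For the lower bound we use Le Cam's two-point method. Let $p=1$, let the second sample be zero, and let $\mathcal F_1=N(\mu,1)$ with $\mu=1$ or $\mu=1+n_1^{-1/2}$. The two laws $P_0,P_1$ of the data have total variation distance $2\Phi(1/2)-1<0.4$.

Under both laws, with probability tending to one, $\bar x_1>0$ and $\chi=U_1/(2\bar x_1)\in[0,1]$. On this event the error rate is $\Phi(\chi-\mu)$, and its two values $\epsilon_0,\epsilon_1$ differ by at least $c'n_1^{-1/2}$, with $c'>0$ absolute. For any estimator, therefore,
\[
\E_0|\tilde\epsilon-\epsilon_0|+\E_1|\tilde\epsilon-\epsilon_1|\ge\int|\epsilon_0-\epsilon_1|\,d(P_0\wedge P_1)\ge c'n_1^{-1/2}\{0.6-o(1)\}.\qquad\square
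\]

\subsection{Proof of Theorem \ref{t5}}\label{p5}

Condition on samples $2,\dots,g$. Put $m_j=T_j(\mu_1)$ and $\Psi=(d_j'\Sigma_1d_l)_{j,l}$.

(a) Given $\X$, the scores are normal with mean $(m_j)$ and covariance $\Psi$. Moving the mean to $(\hat m_j)$ changes each orthant probability by at most $\sum_j\min\{1,|\hat m_j-m_j|/\sqrt{\Psi_{jj}}\}$. By (\ref{key}), this has expectation at most $Cg/\sqrt{n_1}$.

Given $\bar x_1$, the matrix $(n_1-1)\widehat\Psi$ is Wishart with scale $\Psi$. Working on the range of $\Psi$, put $\Delta=\|\Psi^{-1/2}\widehat\Psi\Psi^{-1/2}-I\|_F$. Then $\E\Delta^2\le g^2/(n_1-1)$. Changing $\Psi$ to $\widehat\Psi$ costs at most $C\Delta$ in total variation, by Pinsker's inequality if $\Delta\le1/2$ and trivially otherwise. Adding the two bounds proves (a).

(b) Necessity follows from Theorem \ref{t3}(c) applied to each margin. For sufficiency, let $w_j^2=\E\Psi_{jj}$. By Markov's inequality and (\ref{sb}) with $r=0$, $\Psi_{jj}/w_j^2$ is bounded away from zero and infinity in probability.

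The vector $d_j/w_j+d_l/w_l$ is a fixed multiple of $\bar x_1$ minus a fixed vector. So the scale bound in (\ref{key}) applies to it, as it does to $d_j$ and $d_l$. Polarization gives
\[
\widehat\Psi_{jl}-\Psi_{jl}=o_P\big(\sqrt{\Psi_{jj}\Psi_{ll}}\big),
\]
and (\ref{key}) also gives $\hat m_j-m_j=o_P(\sqrt{\Psi_{jj}})$.

Consider any deterministic sequence of training data along which these relative errors vanish, the stated condition holds, and the correlation matrix of $\Psi$ converges. Standardize the scores and the $Z_j$ by $m_j$ and $\sqrt{\Psi_{jj}}$. By Lemma \ref{l3} and the Cram\'er--Wold device, the two vectors have the same normal limit. Its margins are continuous, so orthant probabilities converge uniformly. Compactness of the set of correlation matrices now gives $D_g\toP0$. $\square$

\end{document}
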